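# Short Proofs of the Sørensen–De Lathauwer Uniqueness Conditions for Polyadic Decompositions of Third-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen and De Lathauwer proved that a polyadic decomposition (PD) of a complex third-order tensor is determined by one of its factor matrices when a subset of the terms satisfies certain rank conditions. Adding a full rank condition on compound matrices, they obtained uniqueness of the canonical polyadic decomposition (CPD). We give short, self-contained proofs of both theorems, including the generic bound in the first. The proof of overall uniqueness compares two matrix slices at a time. One count identifies the third factor matrix, and one basis exchange identifies the other two. The subset conditions are needed only to exclude proportional columns in the third factor matrix, so the argument also proves the complex case of a stronger theorem of Gubkin. The generic bound follows by choosing distinct columns of an identity matrix.

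**Key words.** tensor, canonical polyadic decomposition, uniqueness, compound matrix, basis exchange

**AMS subject classifications.** 15A23, 15A69

## 1. Introduction.

A decomposition of a tensor into rank-1 terms can be used to separate signals only if the tensor determines the terms. The classical sufficient condition is due to Kruskal [7]. Domanov and De Lathauwer [2, 3] relaxed it by means of compound matrices. Sørensen and De Lathauwer then found a condition for uniqueness of a polyadic decomposition (PD) with a known factor matrix [12, Theorem 4.8]. From it they derived their main condition for overall uniqueness of the canonical polyadic decomposition (CPD) [12, Theorem 5.1]. These two theorems are our subject.

The original proofs have several layers. Overall uniqueness combines the known factor theorem with a theorem from [2] on uniqueness of one factor matrix. The latter passes through a hierarchy of compound matrix conditions and ends with Kruskal's permutation lemma. The generic part of the known factor theorem uses block elimination for Vandermonde matrices and a rank theorem from harmonic retrieval [6].

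Kruskal's own theorem now has many proofs [1, 8, 10, 13, 14], and it has been generalized by Lovitz and Petrov [9]; see also [11]. For $R$ terms, these criteria force the ranks of the three factor matrices to sum to at least $2R+2$. The compound matrix condition does not [2, section 1.3], so they do not cover the theorems of [12]. The closest later result is due to Gubkin [4]. Answering a question in [9, section 10.3], he proved overall uniqueness from a rank inequality for matrix slices, provided that the factor matrix in the sliced mode has no proportional columns. His theorem implies [12, Theorem 5.1].

This paper contributes proofs that use, beyond elementary linear algebra, only the Cauchy–Binet formula and the fact that a nonzero polynomial vanishes on a set of measure zero. There are three simplifications.

1. In the proof of overall uniqueness, a single basis exchange replaces the known factor theorem with its projections and Khatri–Rao kernels (Proposition 4.3).
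2. One induction on the number of terms in a slice replaces the hierarchy of conditions and the appeal to the permutation lemma (Proposition 5.1).
3. The generic bound says that a certain matrix has no more columns than rows. Unit vectors then show that it generically has full column rank, and no Vandermonde matrices are needed (Theorem 4.2).

Several ingredients are borrowed. The double count in Proposition 5.1 is the one behind Kruskal's lemma [7] (see also [5, 8, 13]), carried out here on a pencil of slices. Bounding slice ranks by compound matrices comes from [2], and comparing the ranges of slices comes from [3, section 2.1]. The deterministic half of Theorem 4.2 is a condensed form of the argument in [12]. The statement of Proposition 5.1 is Gubkin's. We have consulted only the statements of [4], so the comparison above is with the proofs in [2, 12], and some of our steps may have counterparts in [4].

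After fixing notation, we recall the two uniqueness problems in sections 2 and 3. Section 4 treats a known factor matrix, section 5 treats overall uniqueness, and section 6 concludes.

**1.1. Notation.** All vectors, matrices, and tensors are complex. We write $\circ$ for the outer product, $\otimes$ for the Kronecker product, and $\mathbf A\odot\mathbf B=[\mathbf a_1\otimes\mathbf b_1,\mathbf a_2\otimes\mathbf b_2,\dots]$ for the Khatri–Rao product. The rank of $\mathbf A$ is $r(\mathbf A)$ or $r_{\mathbf A}$. Its k-rank $k_{\mathbf A}$ is the largest $k$ for which any $k$ of its columns are linearly independent. The compound matrix $\mathcal C_m(\mathbf A)$ is the matrix of $m\times m$ minors of $\mathbf A$.

For $S\subseteq\{1,\dots,R\}$, the complement is $S^c$, and $\mathbf A^{(S)}$ consists of the columns of $\mathbf A$ indexed by $S$. These columns keep their original indices. Standard unit vectors are written $\mathbf e_i$, and $\mathbf I_I$ is the $I\times I$ identity matrix.

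## 2. Canonical polyadic decomposition.

A PD of $\mathcal X\in\mathbb C^{I\times J\times K}$ is an expression

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r \tag{2.1}$$

in which all vectors are nonzero. They form the columns of the factor matrices $\mathbf A$, $\mathbf B$, and $\mathbf C$. The least possible $R$ is the rank of $\mathcal X$, and a PD of that length is a CPD. The CPD is *unique* if any two CPDs have the same rank-1 terms up to order.

For $\mathbf x\in\mathbb C^K$, let

$$E_{\mathbf x}=\{r:\mathbf c_r^T\mathbf x\neq0\},\qquad \omega(\mathbf x)=\operatorname{card}(E_{\mathbf x}).$$

Contracting the third mode of $\mathcal X$ with $\mathbf x$ gives the *slice*

$$\mathbf X(\mathbf x)=\mathbf A\operatorname{Diag}(\mathbf C^T\mathbf x)\mathbf B^T=\sum_{r\in E_{\mathbf x}}(\mathbf c_r^T\mathbf x)\,\mathbf a_r\mathbf b_r^T. \tag{2.2}$$

This matrix depends only on $\mathcal X$ and $\mathbf x$, and its rank is at most $\omega(\mathbf x)$. Equality holds exactly when $\mathbf A^{(E_{\mathbf x})}$ and $\mathbf B^{(E_{\mathbf x})}$ both have full column rank. In that case $\mathbf X(\mathbf x)$ and $\mathbf A^{(E_{\mathbf x})}$ have the same range. Throughout the paper,

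$$m=R-r_{\mathbf C}+2 .$$

## 3. PD with a known factor matrix.

The PD (2.1) is *unique with $\mathbf C$ known* if

$$\mathcal X=\sum_{r=1}^R\widehat{\mathbf a}_r\circ\widehat{\mathbf b}_r\circ\mathbf c_r \tag{3.1}$$

implies $\widehat{\mathbf a}_r\otimes\widehat{\mathbf b}_r=\mathbf a_r\otimes\mathbf b_r$ for every $r$. Equivalently, $\widehat{\mathbf A}=\mathbf A\Delta$ and $\widehat{\mathbf B}=\mathbf B\Delta^{-1}$ for a nonsingular diagonal matrix $\Delta$. The following earlier condition is quoted for comparison only.

PROPOSITION 3.1 (see [3, Proposition 1.20]). *The PD (2.1) is unique with $\mathbf C$ known if*

$$\min(k_{\mathbf A},k_{\mathbf B})+k_{\mathbf C}\ge R+1\quad\text{and}\quad\max(k_{\mathbf A},k_{\mathbf B})+k_{\mathbf C}\ge R+2. \tag{3.2}$$

## 4. Uniqueness proofs for PD with a known factor matrix.

Subsection 4.1 proves the known factor theorem of [12]. Subsection 4.2, which is independent of it, gives the exchange argument used for overall uniqueness.

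**4.1. Rank conditions on a subset of the terms.** Given $S\subseteq\{1,\dots,R\}$, put $s=\operatorname{card}(S)$ and $n=R-s$. Let $\mathbf P$ be the orthogonal projector with kernel $\operatorname{range}(\mathbf C^{(S)})$, and define

$$\mathbf D=\mathbf P\mathbf C^{(S^c)},\qquad \mathbf N_r=\big[\mathbf D\odot\mathbf A^{(S^c)},\ \mathbf d_r\otimes\mathbf I_I\big],\quad r\in S^c.$$

The condition of [12] is

$$\begin{cases}\mathbf C^{(S)}\text{ and }\mathbf B^{(S^c)}\text{ have full column rank},\\ r(\mathbf N_r)=I+n-1\quad\forall r\in S^c.\end{cases} \tag{4.1}$$

We say that the *subset condition* holds if some $S$ satisfies (4.1), either as written or with $(\mathbf A,I)$ and $(\mathbf B,J)$ interchanged.

The kernel of $\mathbf N_r$ always contains $[\mathbf e_r^T,-\mathbf a_r^T]^T$. Hence $r(\mathbf N_r)\le I+n-1$, with equality exactly when this vector spans the kernel. The next lemma removes the projector from the condition.

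LEMMA 4.1. *For $r\in S^c$, the matrix*

$$\mathbf G_r=\big[\mathbf C^{(S)}\otimes\mathbf I_I,\ \ \mathbf c_r\otimes\mathbf I_I,\ \ \mathbf C^{(S^c\setminus\{r\})}\odot\mathbf A^{(S^c\setminus\{r\})}\big]$$

*has full column rank if and only if $\mathbf C^{(S)}$ has full column rank and $r(\mathbf N_r)=I+n-1$.*

*Proof.* The first block spans the kernel of $\mathbf P\otimes\mathbf I_I$, and $(\mathbf P\otimes\mathbf I_I)\mathbf G_r$ has the same range as $\mathbf N_r$. Thus $r(\mathbf G_r)=I\,r(\mathbf C^{(S)})+r(\mathbf N_r)$. The two summands are at most $Is$ and $I+n-1$, and these bounds add up to the number of columns of $\mathbf G_r$. ∎

THEOREM 4.2 (see [12, Theorem 4.8]). *If the PD (2.1) satisfies the subset condition, then it is unique with $\mathbf C$ known. With $V=\min(I,J)$ and $W=\max(I,J)$, the subset condition holds for almost all $(\mathbf A,\mathbf B,\mathbf C)$ if*

$$\begin{cases}R\le\min\Big(W+\min(K,R),\ \frac{W(V-1)+V(K-1)+1}{V}\Big)&\text{when }W<R,\\ R\le(K-1)V+1&\text{when }W\ge R.\end{cases} \tag{4.2}$$

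*Proof.* We begin with the deterministic statement. By symmetry, assume (4.1), and consider a second decomposition (3.1). If $S^c\ne\emptyset$, applying $\mathbf P$ in the third mode gives

$$(\mathbf D\odot\mathbf A^{(S^c)})\,\mathbf B^{(S^c)T}=(\mathbf D\odot\widehat{\mathbf A}^{(S^c)})\,\widehat{\mathbf B}^{(S^c)T}. \tag{4.3}$$

Since $\mathbf a_r\ne\mathbf 0$, no nonzero vector in $\ker(\mathbf N_r)$ ends in $I$ zeros. So $\mathbf D\odot\mathbf A^{(S^c)}$ has full column rank, and the left side of (4.3) has rank $n$. The two Khatri–Rao products therefore have the same range, say $\mathbf D\odot\widehat{\mathbf A}^{(S^c)}=(\mathbf D\odot\mathbf A^{(S^c)})\mathbf M$.

Column $r$ of this identity says that $[\mathbf m_r^T,-\widehat{\mathbf a}_r^T]^T\in\ker(\mathbf N_r)$. Hence $\mathbf m_r=\mu_r\mathbf e_r$ and $\widehat{\mathbf a}_r=\mu_r\mathbf a_r$ for a scalar $\mu_r$. Canceling $\mathbf D\odot\mathbf A^{(S^c)}$ in (4.3) gives $\mathbf b_r=\mu_r\widehat{\mathbf b}_r$, so the terms indexed by $S^c$ agree. The terms indexed by $S$ then have the same sum, and they agree individually because $\mathbf C^{(S)}$ has full column rank.

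For the generic statement, assume by symmetry that $I=V$ and $J=W$. Choose any $S$ with $n=\min(J,R)$. Then $\mathbf B^{(S^c)}$ generically has full column rank. In both cases of (4.2), rearranging the last bound gives

$$n-1\le (K-s-1)I. \tag{4.4}$$

In particular, $s+1\le K$. Fix $r\in S^c$, and take $\mathbf e_1,\dots,\mathbf e_{s+1}$ as the columns of $\mathbf C$ indexed by $S\cup\{r\}$. By (4.4), the other $n-1$ indices $t$ can be given distinct pairs $(\mathbf c_t,\mathbf a_t)=(\mathbf e_k,\mathbf e_i)$ with $s+1<k\le K$ and $1\le i\le I$. Now $\mathbf G_r$ consists of distinct columns of $\mathbf I_{KI}$.

Some maximal minor of $\mathbf G_r$ is thus a nonzero polynomial in $(\mathbf A,\mathbf C)$. Outside a finite union of null sets, one for each $r$, all the $\mathbf G_r$ have full column rank. Lemma 4.1 gives (4.1). ∎

**4.2. Rank conditions on slices with few terms.** The following result needs no subset $S$.

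PROPOSITION 4.3. *Let the PD (2.1) satisfy $k_{\mathbf C}\ge2$. Suppose that, for every $\mathbf x\in\mathbb C^K$,*

$$\begin{cases}\mathbf A^{(E_{\mathbf x})}\text{ has full column rank if }\omega(\mathbf x)\le m,\\ \mathbf B^{(E_{\mathbf x})}\text{ has full column rank if }\omega(\mathbf x)\le m-1.\end{cases} \tag{4.5}$$

*Then the PD is unique with $\mathbf C$ known.*

*Proof.* Consider a second decomposition (3.1) and fix $r$. Choose a set $T\ni r$ indexing a basis of $\operatorname{range}(\mathbf C)$, and choose $\mathbf x$ with $E_{\mathbf x}\cap T=\{r\}$. Then $\omega(\mathbf x)\le m-1$. By (4.5), the vectors $\mathbf a_t$, $t\in E_{\mathbf x}$, form a basis of the range of $\mathbf X(\mathbf x)$. This range lies in the span of the equally many vectors $\widehat{\mathbf a}_t$, $t\in E_{\mathbf x}$, so these form a basis of it too. Thus

$$\mathbf 0\ne\widehat{\mathbf a}_r=\sum_{t\in E_{\mathbf x}}\alpha_t\mathbf a_t. \tag{4.6}$$

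Let $t\in E_{\mathbf x}\setminus\{r\}$. Since $\mathbf c_t$ is not a multiple of $\mathbf c_r$, it can replace some basis vector $\mathbf c_u$ with $u\in T\setminus\{r\}$. Repeating the construction with the new basis gives a vector $\mathbf y$ and an expansion of $\widehat{\mathbf a}_r$ in the columns of $\mathbf A^{(E_{\mathbf y})}$, where $t\notin E_{\mathbf y}$.

The set $E_{\mathbf x}\cup E_{\mathbf y}$ avoids $T\setminus\{r,u\}$, so it has at most $m$ elements. It equals $E_{\mathbf x+\lambda\mathbf y}$ for all but finitely many $\lambda$. By (4.5), it indexes independent columns of $\mathbf A$. The two expansions therefore coincide, and $\alpha_t=0$.

Hence every $\widehat{\mathbf a}_r$ is a nonzero multiple of $\mathbf a_r$, and after rescaling within the terms we have $\widehat{\mathbf A}=\mathbf A$. With $r$ and $\mathbf x$ as above,

$$\sum_{t\in E_{\mathbf x}}(\mathbf c_t^T\mathbf x)\,\mathbf a_t(\mathbf b_t-\widehat{\mathbf b}_t)^T=\mathbf 0 .$$

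These $\mathbf a_t$ are independent, so $\widehat{\mathbf b}_r=\mathbf b_r$. ∎

Condition (4.5) holds if $k_{\mathbf A}\ge m$ and $k_{\mathbf B}\ge m-1$. Consequently, when $k_{\mathbf C}\ge2$, Proposition 3.1 remains true with $r_{\mathbf C}$ in place of $k_{\mathbf C}$ in (3.2).

## 5. Uniqueness proofs for the overall CPD.

We first prove uniqueness from an inequality for slice ranks. We then check that the hypotheses of [12] imply this inequality.

**5.1. A condition on slice ranks.**

PROPOSITION 5.1 (see [4]). *Let the PD (2.1) satisfy $k_{\mathbf C}\ge2$ and*

$$r(\mathbf X(\mathbf x))\ge\min(\omega(\mathbf x),m)\qquad\forall\,\mathbf x\in\mathbb C^K. \tag{5.1}$$

*Then $\mathcal X$ has rank $R$ and its CPD is unique.*

*Proof.* Take any PD of $\mathcal X$ with at most $R$ terms. Pad its factor matrices $\widehat{\mathbf A},\widehat{\mathbf B},\widehat{\mathbf C}$ with zero columns until they have $R$ columns, and define $\widehat E_{\mathbf x}$ and $\widehat\omega(\mathbf x)$ from $\widehat{\mathbf C}$. Then

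$$\min(\omega(\mathbf x),m)\le r(\mathbf X(\mathbf x))\le\widehat\omega(\mathbf x). \tag{5.2}$$

In particular, $\ker(\widehat{\mathbf C}^T)\subseteq\ker(\mathbf C^T)$, so $r_{\widehat{\mathbf C}}\ge r_{\mathbf C}$. We show by induction on $\widehat\omega(\mathbf x)$ that

$$\omega(\mathbf x)\le\widehat\omega(\mathbf x)\qquad\forall\,\mathbf x\in\mathbb C^K. \tag{5.3}$$

If $\widehat\omega(\mathbf x)<m$, this follows from (5.2). Otherwise $\widehat{\mathbf C}^T\mathbf x$ has at most $R-m\le r_{\widehat{\mathbf C}}-2$ zero entries. Hence some vector $\widehat{\mathbf C}^T\mathbf y$ vanishes in those positions without being a multiple of $\widehat{\mathbf C}^T\mathbf x$. The ratios $\widehat{\mathbf c}_r^T\mathbf y/\widehat{\mathbf c}_r^T\mathbf x$, $r\in\widehat E_{\mathbf x}$, then take $q\ge2$ distinct values $\lambda_1,\dots,\lambda_q$. Put $\mathbf x_i=\mathbf y-\lambda_i\mathbf x$.

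Each $\widehat E_{\mathbf x_i}$ is a proper subset of $\widehat E_{\mathbf x}$, and each index in $\widehat E_{\mathbf x}$ is missing from exactly one of these subsets. Each index in $E_{\mathbf x}$ is missing from at most one of the sets $E_{\mathbf x_i}$. The induction hypothesis gives

$$(q-1)\,\omega(\mathbf x)\le\sum_{i=1}^q\omega(\mathbf x_i)\le\sum_{i=1}^q\widehat\omega(\mathbf x_i)=(q-1)\,\widehat\omega(\mathbf x),$$

which proves (5.3).

Now fix $r$. A generic solution $\mathbf x$ of $\widehat{\mathbf c}_r^T\mathbf x=0$ annihilates exactly those columns of $\mathbf C$ and $\widehat{\mathbf C}$ that lie in $\operatorname{span}(\widehat{\mathbf c}_r)$. By (5.3), this span contains at least as many columns of $\mathbf C$ as of $\widehat{\mathbf C}$. It contains at least one column of $\widehat{\mathbf C}$ and, since $k_{\mathbf C}\ge2$, at most one column of $\mathbf C$. It therefore contains exactly one of each.

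It follows that no $\widehat{\mathbf c}_r$ is zero, so no padding occurred and $\mathcal X$ has rank $R$. It also follows that, after reordering the terms and rescaling within them, $\widehat{\mathbf C}=\mathbf C$. Finally, (5.1) gives $r(\mathbf X(\mathbf x))=\omega(\mathbf x)$ whenever $\omega(\mathbf x)\le m$. Thus (4.5) holds, and the terms agree by Proposition 4.3. ∎

**5.2. The compound matrix condition.**

THEOREM 5.2 (see [12, Theorem 5.1]). *Suppose that the PD (2.1) satisfies the subset condition and that*

$$\mathcal C_m(\mathbf A)\odot\mathcal C_m(\mathbf B)\ \text{ has full column rank},\qquad m=R-r_{\mathbf C}+2. \tag{5.4}$$

*Then $\mathcal X$ has rank $R$ and its CPD is unique.*

*Proof.* The case $R=1$ is immediate, so let $R\ge2$. By symmetry, assume (4.1). We verify the two hypotheses of Proposition 5.1.

Suppose that $\mathbf c_r$ and $\mathbf c_t$ are proportional for some $r\ne t$. Since $\mathbf C^{(S)}$ has full column rank, we may assume that $r\in S^c$. Any column of $\mathbf G_r$ formed from $\mathbf c_t$ then lies in the range of the block $\mathbf c_r\otimes\mathbf I_I$, contradicting Lemma 4.1. Hence $k_{\mathbf C}\ge2$, and in particular $m\le R$.

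By (5.4), neither compound matrix has a zero column, so $k_{\mathbf A},k_{\mathbf B}\ge m$. This gives (5.1) when $\omega(\mathbf x)\le m$. When $\omega(\mathbf x)>m$, apply the Cauchy–Binet formula to (2.2):

$$\mathcal C_m(\mathbf X(\mathbf x))=\sum_{\operatorname{card}(T)=m}\Big(\prod_{r\in T}\mathbf c_r^T\mathbf x\Big)\,\mathcal C_m(\mathbf A^{(T)})\,\mathcal C_m(\mathbf B^{(T)})^T .$$

The matrices $\mathcal C_m(\mathbf A^{(T)})\mathcal C_m(\mathbf B^{(T)})^T$ are linearly independent by (5.4), and at least one coefficient is nonzero. So $\mathbf X(\mathbf x)$ has a nonzero $m\times m$ minor, and (5.1) holds in this case too. ∎

The subset condition entered only through $k_{\mathbf C}\ge2$. The proof does not use Theorem 4.2.

## 6. Conclusion.

We have proved Theorems 4.8 and 5.1 of [12] under their original hypotheses, without invoking any earlier uniqueness theorem. The generic bound for a known factor matrix reduces to the dimension count (4.4). For overall uniqueness, the role of $m=R-r_{\mathbf C}+2$ is that annihilating $r_{\mathbf C}-2$ columns leaves a pencil of slices with at most $m$ terms. When $k_{\mathbf C}\ge2$ and (5.1) holds, counting zeros along pencils identifies $\mathbf C$, and comparing two slices of one pencil identifies $\mathbf A$ and then $\mathbf B$.
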